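# Revisiting MAS³AC: A Counterexample and Short Proofs for State-Wise Safe and Stable Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem on MAS³AC states that a multi-timescale actor-critic method converges almost surely to a feasible local Nash equilibrium in general multi-agent tasks. We show that **this theorem is false as stated**, so it has no proof at full strength. Its assumptions hold in a game with no local Nash equilibrium. They also hold in a game with a unique equilibrium that the algorithm never approaches. We then prove a corrected theorem, in which the Lyapunov property asserted in the original argument becomes a hypothesis. The proof needs no limiting differential equation: the multipliers converge by monotonicity, and one inequality handles the critics and all the policies. Finally, we prove the accompanying input-to-state stability theorem at full strength in a few lines.

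## 1 Introduction

Safe multi-agent reinforcement learning seeks policies that never violate a constraint and that no agent wishes to change. The MAS³AC paper, cited below as [S], pursues both goals by giving each agent a barrier critic, a Lagrange multiplier and its own learning rates. Its main result (Informal Theorem 1, formally Theorem 3) is the following.

**Claim** [S]. *Under Assumptions 1–6, the policies of Algorithm 1 converge almost surely to a feasible local Nash equilibrium. Each barrier value $H^i$ is nonnegative along the trajectories of the limit, and $\min_i H^i$ is a global barrier certificate.*

The argument in [S] runs through $2N+2$ timescales for $N$ agents. It treats each policy update as gradient descent on that agent's Lagrangian, with the faster agents replaced by their responses. However, the update does not differentiate through those responses. From the second agent on, it can therefore increase the function it is supposed to decrease.

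**Contributions**:

- We disprove the Claim (Theorem 1).
- We recover its conclusions under two explicit additional assumptions (Theorem 2), with equilibrium understood as in the proof in [S]. The only convergence theorem we use is that for $L^2$-bounded martingales. The multipliers need no timescales of their own.
- We prove the stability result [S, Theorem 2] under its original hypotheses, with explicit bounds and without appeal to input-to-state stability (ISS) theory (Theorem 3).

## 2 Related Work

**Gradient learning in games**: Local Nash equilibria need not exist (Jin et al., 2019). Gradient play can avoid equilibria (Mazumdar et al., 2018), and two-timescale play can converge to other points (Mazumdar et al., 2019). Our counterexamples place the first two of these known phenomena inside the assumptions of [S]. Learning rates that differ between players were studied by Leslie & Collins (2003).

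**Multi-timescale stochastic approximation**: The argument in [S] follows Chow et al. (2018) and Yu et al. (2022), and rests on the ODE method (Borkar, 2008). Deb & Bhatnagar (2021) apply that method to any number of timescales, assuming stability at every level. Singh et al. (2026) treat a projected slow recursion through the Skorokhod map. Vidyasagar (2026) gives a martingale analysis for two timescales.

Our main tool is the Moreau envelope. We borrow its one-step estimate from Davis & Drusvyatskiy (2018). Its use on nonsmooth Lyapunov functions appears in Clarke et al. (1997) and, for stochastic approximation, in Chen et al. (2020) and Nguyen & Maguluri (2023).

**Safety and stability certificates**: Value functions serve as barriers in Castellano et al. (2021) and in [S]. The Bellman step in our Lemma 1 is adapted from [S]. Deducing feasibility from bounded multipliers is a standard idea; see, for example, Calvo-Fullana et al. (2021). Theorem 3 uses the usual threshold argument for ISS (Sontag & Wang, 1995).

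**Challenges**: The policy drift is not a gradient, projection makes it discontinuous, and the slower parameters keep moving. The envelope estimate absorbs all three effects without interpolating the iterates.

## 3 Problem Formulation and Preliminaries

**Multi-agent reinforcement learning**: Agents $i=1,\dots,N$ act in a system $x_{t+1}=f(x_t,u_t)$ with a fixed initial law. Agent $i$ has a reward $r^i$ and a stationary policy with parameter $\theta_i\in\Theta_i$. Its action-value function, with discount $\gamma\in(0,1)$, is $Q^i_\theta$. We write $R_i(\theta)$ for the on-policy average of $Q^i_\theta$.

**Safety**: The barrier signal $b^i(x)$ equals a constant $D<0$ when $x$ violates the constraint of agent $i$, and equals $0$ otherwise. For a fixed $\epsilon\in(0,1)$, set

$$H^i_\theta(x,u)=\mathbb E\Big[\sum_{t\ge0}\gamma^t b^i(x_t)\,\Big|\,x_0=x,\ u_0=u\Big],\qquad v^i_t=\big[(1-\epsilon)H^i_\theta(x_t,u_t)-H^i_\theta(x_{t+1},u_{t+1})\big]_+ .$$

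The Lagrangian [S, (3)] is

$$\mathcal L_i(\theta,\lambda_i)=-R_i(\theta)+\lambda_iP_i(\theta),\qquad P_i(\theta)=\mathbb E\sum_{t\ge0}\gamma^t\Big(v^i_t+\tfrac12(v^i_t)^2\Big).$$

**Definition 1** *A parameter $\theta$ is **$i$-safe** if almost surely $b^i(x_t)=0$ for all $t$. It is a **feasible local Nash equilibrium** if, for every $i$, it is $i$-safe and $R_i(\theta)\ge R_i(\theta_i',\theta_{-i})$ for all $\theta_i'$ near $\theta_i$ such that $(\theta_i',\theta_{-i})$ is $i$-safe.*

This is the notion used in the proof in [S], at its equation (51). The wording of [S, Definition 4] instead compares $Q^i$ pointwise and admits unsafe deviations. Our counterexamples apply to both versions.

**Definition 2** *A pair $(x,u)$ is **safe** under $\theta$ if, starting from it, almost surely no agent ever violates its constraint. A **global barrier certificate** is a function $H$ that is nonnegative exactly on the safe pairs and satisfies $H(x',u')\ge(1-\epsilon)H(x,u)$ almost surely for the successor $(x',u')$ of each safe pair.*

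Appendix A recalls Algorithm 1 of [S], and Appendix B lists all assumptions.

## 4 Methodology

### 4.1 State-wise safety via monotone multipliers

The certificate part of the Claim holds for every policy, whether or not it was learned.

**Informal Lemma 1** *The function $\min_iH^i_\theta$ is always a global barrier certificate, and $P_i(\theta)=0$ exactly when $\theta$ is $i$-safe.*

Appendix C.1 gives the formal statement and proof. The convergence part of the Claim fails.

**Theorem 1** *There are two games with two agents each that satisfy Assumptions 1–6, with strictly separated learning rates, and have the following properties.*

1. *The first has no local Nash equilibrium.*
2. *The second has exactly one, and each reward is strongly concave in the agent's own action. Yet from a nonempty open set of initial policies, Algorithm 1 stays a positive distance from this equilibrium.*

Section 5 describes the games, and Appendix C.2 contains the proof. Some hypothesis on the learning dynamics is thus needed.

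**Informal Theorem 2** *Suppose that each block of parameters has a strict Lyapunov function once the faster blocks have settled. Suppose that the common zeros of these functions give exact critics and isolated joint policies at which each agent locally minimizes its Lagrangian. Then, with bounded multipliers, the conclusions of the Claim hold.*

Appendix C.3 gives the formal statement and proof. The multiplier increments are nonnegative, so bounded multipliers have finite total movement. This fact is used twice. It makes the multipliers a summable perturbation of the other updates, and it forces the limiting penalty to vanish.

### 4.2 State-wise stability via a scalar inequality

Let $V^i(x^i)$ be the expected discounted sum of $\|x^i_t\|$ starting from $x^i$, so that $V^i(x^i)\ge\|x^i\|$. Let $d_t$ be a disturbance. As in [S], the gains $\delta_{ij}$ and $\kappa_i$ lie in $\mathcal K\cup\{0\}$. The symbol $\dot V^i$ denotes the derivative of the locally absolutely continuous function $t\mapsto V^i(x^i_t)$, or its forward difference in discrete time.

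**Theorem 3** ([S, Theorem 2]) *Let $\alpha_i,\beta_i,\mu_i\in\mathcal K_\infty$ and put $S_i=\sum_{j\ne i}\delta_{ij}(V^j)$. Suppose that along the trajectory, for every $i$,*

$$S_i+\beta_i(S_i)\le\alpha_i(V^i),\qquad V^i\le\mu_i(\|x^i_t\|),\qquad \dot V^i\le-\alpha_i(V^i)+S_i+\kappa_i(\|d_t\|).$$

*Then $\|x_t\|\le\xi(\|x_0\|,t)+\chi(\|d\|_\infty)$, where $\xi\in\mathcal{KL}$ and $\chi\in\mathcal K$ do not depend on the trajectory.*

The first hypothesis already decouples the agents, so no Lyapunov function for the network is needed. The proof is in Appendix D.

## 5 Examples

We ask **Q1**: Do Assumptions 1–6 ensure that an equilibrium exists? **Q2**: Does a unique equilibrium ensure convergence? **Q3**: Can the added Lyapunov hypothesis be checked for a natural class of games?

**Setup**: There is one state, and it is safe. Two agents choose actions $u^i=\theta_i$ in the closed unit disc of $\mathbb R^2$. The first agent has reward $r^1=-\frac12\|u^1-u^2\|^2$. The second has

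$$\text{Game 1: } r^2=\tfrac12\|u^1-u^2\|^2,\qquad\qquad \text{Game 2: } r^2=-\tfrac12\|u^2-Au^1\|^2,\quad A=\begin{pmatrix}2&-1\\1&2\end{pmatrix}.$$

**Main result**: Games 1 and 2 answer **Q1** and **Q2** in the negative. Game 2 also locates the error in [S]. Agent 1 responds with $\theta_1=\theta_2$, so the Lagrangian [S, (42)] of agent 2 becomes $\|\theta_2\|^2/(1-\gamma)$. Agent 2 then moves in the direction $(A-I)\theta_2$, and $\langle(A-I)\theta_2,\theta_2\rangle=\|\theta_2\|^2$. The proposed Lyapunov function increases.

For **Q3**, Proposition 1 in Appendix C.4 verifies the hypothesis for strongly monotone games with stable critics.

## 6 Conclusion and Limitations

The main theorem of [S] is false, while its certificate statement and its stability theorem are true and have short proofs.

Theorem 2 is weaker than the Claim. Its Assumption II is substantial: it supplies both the stability of each level and the local minimality of the resting points, and we do not establish it for neural networks. Boundedness of the multipliers, inherited from [S], is also a real restriction. Finally, the equilibrium obtained is that of Definition 1, not the pointwise version.

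## A The Updates

Let $z_0$ collect all critic parameters, put $z_i=\theta_i$, and write $z=(z_0,\dots,z_N,\lambda)$. Iteration $e$ of Algorithm 1 is

$$z_k^{e+1}=\Gamma_k\big(z_k^e+a_k^eG_k^e\big)\quad(0\le k\le N),\qquad \lambda_i^{e+1}=\big[\lambda_i^e+\sigma_i^eg_i^e\big]_+ .$$

The rates $a_0,a_i,\sigma_i$ are called $\eta_1,\eta_{2,i},\eta_{3,i}$ in [S]. The other terms are as follows.

- $G_0^e$ is the temporal-difference step for the critics.
- $G_i^e$ is minus the sampled $\theta_i$-gradient of the Lagrangian, with the learned critics in place of $Q^i$ and $H^i$.
- $g_i^e$ is the sampled penalty, computed with the learned barrier critic.
- $\Gamma_k$ is Euclidean projection onto the parameter set $Z_k$, where $Z_i=\Theta_i$. The proof in [S] uses projections and its pseudocode omits them. The two agree when the steps stay in $Z_k$.

The penalty $g_i^e$ is a sum of positive parts and their squares, so $g_i^e\ge0$. Starting from $\lambda_i^0\ge0$, we therefore have

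$$\lambda_i^{e+1}=\lambda_i^e+\sigma_i^eg_i^e\ \ge\ \lambda_i^e. \tag{1}$$

## B Assumptions

The assumptions of [S] are, in summary:

1. From a state that is irrecoverable under the current policy, a violation has positive probability within a uniformly bounded time.
2. Every rate is square-summable and not summable. Each of $a_0,a_1,\sigma_1,\dots,a_N,\sigma_N$ after the first is $O(\cdot)$ of its predecessor.
3. The penalty signals, an auxiliary critic $Q_H^i$ for the discounted penalty, and its parameter set are bounded. Its parameter gradient is Lipschitz.
4. Against any policies of the others, each agent has a policy satisfying its barrier inequality. Initial states are safe.
5. States, actions, policy parameters and multipliers are bounded. The action gradients of the learned $Q^i$ and $Q_H^i$ are Lipschitz in the action and in the critic parameters. The policy has a Lipschitz parameter gradient.
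6. The learned $Q_H^i$ is Lipschitz in the action. The action gradients of the true $Q^i$ and $Q_H^i$ are Lipschitz in the joint policy.

By Assumption 5, $\lambda_i^e\le\Lambda$ for some constant $\Lambda$. Put $Z=Z_0\times\dots\times Z_N\times[0,\Lambda]^N$, and let $\mathcal F_e$ be the history before iteration $e$. Theorem 2 uses two further assumptions.

**Assumption I** *The sets $Z_k$ are compact and convex. The rates are positive and deterministic, and $a_k^e/a_{k-1}^e\to0$. The samples $G_k^e$ and $g_i^e$ are uniformly bounded. There are continuous functions $F_k$ and $\hat P_i$ on $Z$ such that, almost surely,*

$$\mathbb E[G_k^e\mid\mathcal F_e]-F_k(z^e)\to0,\qquad \mathbb E[g_i^e\mid\mathcal F_e]-\hat P_i(z^e)\to0 .$$

This makes precise the on-policy sampling and the timescale separation used in [S]. The vanishing bias allows for sequential updates within an iteration.

For a given block $k$, write $z[p]$ for $z$ with $z_k$ replaced by $p$. For a function $W_k$ on $Z$, define its derivative along the mean update of block $k$ by

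$$\dot W_k(z)=\liminf_{\eta\downarrow0}\frac{W_k\big(z[\Gamma_k(z_k+\eta F_k(z))]\big)-W_k(z)}{\eta}.$$

**Assumption II** *There are a closed set $C\subseteq Z$ and Lipschitz functions $W_0,\dots,W_N:Z\to[0,\infty)$, with $W_k$ depending only on $(z_k,\dots,z_N,\lambda)$, such that:*

*(a) If $z\in C$, $W_j(z)=0$ for all $j<k$, and $W_k(z)>0$, then $\dot W_k$ is at most a negative constant on a neighborhood of $z$ in $Z$.*

*(b) At every point of $M=\{z\in C:W_0(z)=\dots=W_N(z)=0\}$, for every $i$, we have $\hat P_i(z)=P_i(\theta)$, and $\theta_i$ locally minimizes $\mathcal L_i(\cdot,\theta_{-i},\lambda_i)$. For each $\lambda$, only finitely many $\theta$ occur in $M$.*

Part (a) is a locally uniform form of the decrease asserted in [S, (33)–(34)] and reused there for the later agents. Part (b) corresponds to the exact critics and attracting local minima of that argument. The set $C$ replaces its balls of attraction, and $C=Z$ gives a global statement.

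## C Appendix for State-Wise Safety

### C.1 Formal version and proof of Lemma 1

**Lemma 1** *For every $\theta$, the function $\min_iH^i_\theta$ is a global barrier certificate. If $b^i(x_0)=0$ almost surely, then $P_i(\theta)=0$ if and only if $\theta$ is $i$-safe. In that case, almost surely $H^i_\theta(x_t,u_t)=0$ for all $t$.*

**Proof** The quantity $H^i_\theta(x,u)$ is the expectation of a sum of nonpositive terms. It is zero if agent $i$ almost surely has no violation from $(x,u)$, and negative otherwise. Hence $\min_iH^i_\theta$ is zero on safe pairs and negative elsewhere. The successor of a safe pair is almost surely safe, so the barrier inequality reads $0\ge0$.

Put $h_t=-H^i_\theta(x_t,u_t)\ge0$. If $\theta$ is $i$-safe, every $h_t$ vanishes almost surely, so $P_i(\theta)=0$. Conversely, $b^i(x_0)=0$ gives $\mathbb Eh_0=\gamma\,\mathbb Eh_1$, and so

$$P_i(\theta)\ge\mathbb Ev^i_0\ge\mathbb Eh_1-(1-\epsilon)\mathbb Eh_0=(\gamma^{-1}-1+\epsilon)\,\mathbb Eh_0 .$$

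Thus $P_i(\theta)=0$ forces $\mathbb Eh_0=0$, which means that $\theta$ is $i$-safe. ∎

### C.2 Proof of Theorem 1

***The assumptions hold.*** In both games of Section 5, the true values are

$$Q^i_\theta(u)=r^i(u)+\frac{\gamma}{1-\gamma}\,r^i(\theta),\qquad H^i_\theta=0,\qquad R_i(\theta)=\frac{r^i(\theta)}{1-\gamma}.$$

Use the critics $Q^i(u;\phi_i)=r^i(u)+\phi_i$, and constant functions for $H^i$ and $Q_H^i$. Let the scalar parameters range over a large bounded interval, so that these families contain the true values. Initialize the two constant critics at zero. Their temporal-difference errors vanish, so they stay at zero. All penalties then vanish, and the multipliers are constant.

Assumptions 1, 3 and 4 are immediate because there are no violations. Assumptions 5 and 6 hold because the policy map is the identity, $Q_H^i$ does not depend on the action, and $\nabla_{u^i}Q^i=\nabla_{u^i}r^i$ is affine and independent of $\phi_i$ and $\theta$. For Assumption 2, put $n=e+1$ and take

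$$(a_0^e,\ a_1^e,\ \sigma_1^e,\ a_2^e,\ \sigma_2^e)=\big(n^{-0.6},\ n^{-0.7},\ n^{-0.8},\ \tfrac18n^{-0.9},\ n^{-1}\big).$$

Under either definition of equilibrium, $\theta$ is a local Nash equilibrium exactly when each $\theta_i$ locally maximizes $r^i(\cdot,\theta_{-i})$ on the disc. For agent 1, this means $\theta_1=\theta_2$.

***Game 1.*** When $\theta_1=\theta_2$, every change of $\theta_2$ strictly increases $r^2$. So no local Nash equilibrium exists.

***Game 2.*** Let $\Gamma$ be projection onto the disc. An equilibrium satisfies $\theta_1=\theta_2=\Gamma(A\theta_2)$. Now $\Gamma(A\theta_2)$ is a positive multiple of $A\theta_2$, and $A$ has no real eigenvector. Hence the only equilibrium is $(0,0)$.

Fix $e$, and write $y=\theta_2^e$, $d=\theta_1^e-\theta_2^e$, $a=a_1^e\le1$ and $b=a_2^e\le a/8$. Whatever the values of $\phi_1$ and $\phi_2$, the policy updates are

$$\theta_1^{e+1}=y+(1-a)d,\qquad \theta_2^{e+1}=\Gamma(y+bw),\qquad w=A\theta_1^{e+1}-y=(A-I)y+(1-a)Ad .$$

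Suppose $\|d\|\le\|y\|/4$. The matrices $A$ and $A-I$ multiply lengths by $\sqrt5$ and $\sqrt2$, and $\langle(A-I)y,y\rangle=\|y\|^2$. Therefore

$$\langle w,y\rangle\ge\big(1-\tfrac{\sqrt5}{4}\big)\|y\|^2\ge0,\qquad \|w\|\le\big(\sqrt2+\tfrac{\sqrt5}{4}\big)\|y\|\le2\|y\| .$$

The first bound gives $\|\theta_2^{e+1}\|=\min\{1,\|y+bw\|\}\ge\|y\|$. The second gives

$$\|\theta_1^{e+1}-\theta_2^{e+1}\|\le(1-a)\frac{\|y\|}4+2b\|y\|\le\frac{\|y\|}4\le\frac{\|\theta_2^{e+1}\|}4 .$$

By induction, $\|\theta_1^0-\theta_2^0\|<\|\theta_2^0\|/4$ implies $\|\theta_2^e\|\ge\|\theta_2^0\|>0$ for all $e$. With simultaneous updates, the factor $1-a$ disappears from $w$ and the same bounds hold. ∎

### C.3 Formal version and proof of Theorem 2

**Theorem 2** *Suppose Assumptions 2, 4, 5, I and II hold. Let $\mathcal E$ be the event that all limit points of $(z^e)$ lie in $C$; this event is certain if $C=Z$. Almost surely on $\mathcal E$, the policy parameters converge to a feasible local Nash equilibrium $\theta^*$. Every $H^i_{\theta^*}$ vanishes almost surely along the trajectories of $\theta^*$, and $\min_iH^i_{\theta^*}$ is a global barrier certificate.*

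**Proof**

***Step 1: The multipliers.*** By (1) and boundedness, $\lambda^e$ increases to a limit $\lambda^*$, and

$$\sum_e|\lambda_i^{e+1}-\lambda_i^e|=\sum_e\sigma_i^eg_i^e\le\Lambda. \tag{2}$$

***Step 2: The critics and policies.*** We show by induction on $k\ge0$ that $W_k(z^e)\to0$ almost surely on $\mathcal E$. Fix $k$ and $\delta>0$. Drop the index $k$ from $W,F,G,a,\Gamma$, and let $K>0$ be a Lipschitz constant of $W$. The set

$$S=\{z\in C:\ W_j(z)=0\text{ for }j<k,\ \ W(z)\ge\delta\}$$

is compact. By Assumption II(a), there are $c,r>0$ such that $\dot W\le-c$ within distance $2r$ of $S$. Almost surely on $\mathcal E$, for all large $e$,

$$W(z^e)\ge\delta\ \Longrightarrow\ \operatorname{dist}(z^e,S)\le r. \tag{3}$$

Indeed, infinitely many exceptions would have a limit point outside $S$, while the induction hypothesis places that limit point in $S$.

Choose $\rho$ so large that $2K/\rho\le\min\{r,\delta/K\}$ and that $\|F(z)-F(z')\|\le c/(4K)$ whenever $\|z-z'\|\le2K/\rho$. Define the envelope

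$$U(z)=\min_{p\in Z_k}\Big\{W(z[p])+\frac\rho2\|p-z_k\|^2\Big\}.$$

Let $p=p(z)$ be the lexicographically first minimizer, a Borel function of $z$, and put $\zeta(z)=\rho(z_k-p)$. Comparing $p$ with $z_k$ gives $\frac\rho2\|p-z_k\|^2\le K\|p-z_k\|$. Hence

$$\|\zeta\|\le2K,\qquad W-\delta\le U\le W. \tag{4}$$

Next compare $p$ with $q=\Gamma(p+\eta F(z[p]))$. Projection is nonexpansive, so $\|q-z_k\|\le\|p+\eta F(z[p])-z_k\|$. Minimality of $p$ then yields

$$\eta\,\langle\zeta(z),F(z[p])\rangle\le W(z[q])-W(z[p])+O(\eta^2).$$

Dividing by $\eta$ and letting $\eta\downarrow0$ gives $\langle\zeta(z),F(z[p])\rangle\le\dot W(z[p])$. Since $\|z[p]-z\|\le2K/\rho$, our choice of $\rho$ shows that

$$\operatorname{dist}(z,S)\le r\ \Longrightarrow\ \langle\zeta(z),F(z)\rangle\le-c+2K\cdot\frac c{4K}=-\frac c2. \tag{5}$$

Now use $p(z^e)$ as a candidate in the minimum defining $U(z^{e+1})$. The function $W$ ignores the faster blocks, and the slower blocks move by $o(a^e)$. Applying nonexpansiveness again and expanding the square, we obtain

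$$U(z^{e+1})\le U(z^e)+a^e\langle\zeta(z^e),G^e\rangle+K\|\lambda^{e+1}-\lambda^e\|+o(a^e). \tag{6}$$

Put

$$\Delta_e=a^e\big\langle\zeta(z^e),\,G^e-\mathbb E[G^e\mid\mathcal F_e]\big\rangle+K\|\lambda^{e+1}-\lambda^e\| .$$

The series $\sum_e\Delta_e$ converges almost surely. Its first part is an $L^2$-bounded martingale, because $\sum_e(a^e)^2<\infty$, and its second part converges by (2). Thus $Y_e=U(z^e)+\sum_{n\ge e}\Delta_n$ satisfies $Y_e-U(z^e)\to0$, and (6) becomes

$$Y_{e+1}\le Y_e+a^e\big(\langle\zeta(z^e),F(z^e)\rangle+o(1)\big).$$

By (3), (4) and (5), for all large $e$ we have $Y_{e+1}\le Y_e+\delta$, and

$$Y_e\ge2\delta\ \Longrightarrow\ Y_{e+1}\le Y_e-\tfrac c4a^e .$$

Since $\sum_ea^e=\infty$, the sequence $Y_e$ falls below $2\delta$ at some such $e$. Afterwards it never exceeds $3\delta$. By (4), $\limsup_eW(z^e)\le4\delta$. Taking $\delta=1,\frac12,\frac13,\dots$ completes the induction.

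***Step 3: The limit.*** Every limit point of $(z^e)$ lies in $M$ and has multiplier $\lambda^*$. So $(\theta^e)$ has finitely many limit points. It is bounded and its increments tend to zero, so it converges to some $\theta^*$. Assumption II(b) also gives $\hat P_i(z^e)\to P_i(\theta^*)$.

Subtract from (2) the convergent martingale series $\sum_e\sigma_i^e\big(g_i^e-\mathbb E[g_i^e\mid\mathcal F_e]\big)$. This shows that $\sum_e\sigma_i^e\big(P_i(\theta^*)+o(1)\big)$ converges. Since $\sum_e\sigma_i^e=\infty$, we get $P_i(\theta^*)=0$. Lemma 1 now gives safety and both assertions about $H$.

Finally, let $\theta'=(\theta_i',\theta^*_{-i})$ be $i$-safe, with $\theta_i'$ near $\theta_i^*$. Then $P_i(\theta')=0$ by Lemma 1, and Assumption II(b) gives

$$-R_i(\theta^*)=\mathcal L_i(\theta^*,\lambda_i^*)\le\mathcal L_i(\theta',\lambda_i^*)=-R_i(\theta').\qquad∎$$

**Remark 1** If the bound $\Lambda$ is enforced by clipping, the multipliers remain monotone and the same proof shows that the policies converge. Safety and the equilibrium property then follow on the event that every $\lambda_i^*<\Lambda$.

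### C.4 A class of games satisfying Assumption II

The monotonicity condition below is a strong form of that of Rosen (1965).

**Proposition 1** *Under Assumption I, suppose that:*

1. *There is a Lipschitz map $\theta\mapsto w(\theta)\in Z_0$ with $\langle F_0(z),z_0-w(\theta)\rangle<0$ whenever $z_0\ne w(\theta)$.*
2. *When $z_0=w(\theta)$, we have $\hat P_i=P_i$ and $F_i=\Phi_i(\theta,\lambda)$, where $\Phi_i$ is a fixed positive multiple of $-\nabla_{\theta_i}\mathcal L_i$.*
3. *The map $\Phi=(\Phi_i)_i$ is Lipschitz, and $\langle\Phi(\theta,\lambda)-\Phi(\theta',\lambda),\theta-\theta'\rangle\le-m\|\theta-\theta'\|^2$ for some $m>0$.*

*Then Assumption II holds with $C=Z$.*

**Proof** Call agent $j$ stationary if $\langle\Phi_j,q-\theta_j\rangle\le0$ for all $q\in\Theta_j$. Given $(\theta_{>k},\lambda)$, agents $1,\dots,k$ are all stationary exactly at the fixed points of the map $\theta_{\le k}\mapsto(\Gamma_j(\theta_j+t\Phi_j))_{j\le k}$. For small $t>0$, condition 3 makes this map a contraction, uniformly in $(\theta_{>k},\lambda)$. It therefore has a unique fixed point $s^k$, which is Lipschitz in $(\theta_{>k},\lambda)$.

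Take $W_0=\|z_0-w(\theta)\|^2$ and $W_k=\|\theta_k-s^k_k\|^2$. Nonexpansiveness gives the continuous upper bounds

$$\dot W_0\le2\langle F_0,z_0-w(\theta)\rangle,\qquad \dot W_k\le2\langle F_k,\theta_k-s_k^k\rangle .$$

With condition 1, this proves (a) for $k=0$.

Now suppose $W_0=\dots=W_{k-1}=0<W_k$. Uniqueness of the fixed points shows inductively that agents $1,\dots,k-1$ are stationary at $\theta$. Agents $1,\dots,k$ are stationary at $\theta'=(s^k,\theta_{>k})$. Hence

$$\langle F_k,\theta_k-s_k^k\rangle\le\langle\Phi(\theta,\lambda),\theta-\theta'\rangle\le\langle\Phi(\theta,\lambda)-\Phi(\theta',\lambda),\theta-\theta'\rangle<0,$$

which proves (a).

On $M$ we have $z_0=w(\theta)$ and $\theta=s^N(\lambda)$. Condition 3 makes $\mathcal L_i$ convex in $\theta_i$, so stationarity implies minimality. This proves (b). ∎

## D Appendix for State-Wise Stability

**Proof of Theorem 3** Define $h\in\mathcal K_\infty$ by

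$$h(s)=\min_i\min\big\{\tfrac12\alpha_i(s),\ \beta_i\big(\tfrac12\alpha_i(s)\big)\big\}.$$

Fix $i$ and write $v(t)=V^i(x_t^i)$. If $S_i\le\frac12\alpha_i(v)$, then $\alpha_i(v)-S_i\ge\frac12\alpha_i(v)$. Otherwise $\alpha_i(v)-S_i\ge\beta_i(S_i)\ge\beta_i(\frac12\alpha_i(v))$. In both cases,

$$\dot v\le-h(v)+\bar\kappa,\qquad\text{where }\ \kappa=\sum_j\kappa_j\ \text{ and }\ \bar\kappa=\kappa(\|d\|_\infty).$$

Thus $\dot v\le\bar\kappa$ always, and $\dot v\le-\frac12h(v)$ whenever $v\ge h^{-1}(2\bar\kappa)$. Put $\ell=h^{-1}(2\bar\kappa)+\bar\kappa$. In either continuous or discrete time, once $v\le\ell$ it stays so.

If $v(t)>\ell$, it follows that $v$ has been above $\ell$ and decreasing since time $0$. With $\mu=\max_i\mu_i$, this gives

$$v(t)+\tfrac t2h(v(t))\le v(0)\le\mu(\|x_0\|).$$

So in all cases $v(t)\le(\mathrm{id}+\frac t2h)^{-1}(\mu(\|x_0\|))+\ell$. Since $\|x_t\|\le\sum_iV^i(x_t^i)$, the theorem holds with

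$$\xi(s,t)=N\big(\mathrm{id}+\tfrac t2h\big)^{-1}(\mu(s)),\qquad \chi(s)=N\big(h^{-1}(2\kappa(s))+\kappa(s)\big)+s .$$

Both functions are continuous, vanish at $s=0$ and increase strictly in $s$. For $s>0$, the value $\xi(s,t)$ decreases strictly to $0$ as $t\to\infty$. Hence $\xi\in\mathcal{KL}$ and $\chi\in\mathcal K$. ∎
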